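# Normalized Contrastive Representations Let a Single Goal Explore Every Low-Rank MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-Goal Contrastive Reinforcement Learning (SGCRL) explores by commanding one goal that it has never seen. Earlier work attributes this to low-rank, normalized representations, and leaves open whether it is sample efficient. We prove that it is for a variant whose critic is a bilinear density ratio and whose actor makes multiplicative updates.

The mechanism is geometric. Spreading the state embeddings as widely as a norm constraint allows places a fixed vector at their center. In dimension $d$, the critic values this center at no less than $1/d$ times any state. Weight decay in a sufficiently deep linear head has a similar effect at its local minima.

With an exact critic, commanding this vector in any MDP of rank $d$ visits every set of states with nearly $1/d$ of the best possible probability, on average over the iterates. The factor $d$ is optimal, and the bound on the number of updates does not involve $d$. With a critic learned from a realizable function class, the agent reaches any goal set $\varepsilon$-optimally after a polynomial number of samples that does not depend on the number of states. It uses no bonuses, counts, planning or Bellman backups.

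## 1 Introduction

Goal-conditioned agents can make progress on a task long before they first solve it. SGCRL [1] collects all of its data by commanding one hard goal, and it acquires useful skills along the way without a reward or a curriculum. This is puzzling, because the agent acts on its critic's prediction for a state that is absent from its data.

Bastankhah et al. [2] proposed an explanation: the actor seeks states whose representations resemble the goal, while the critic makes visited states resemble it less. Their experiments point to low-rank representations as the cause. Their analysis, for a fixed dataset and a symmetric initialization, points to normalization. They left sample efficiency open, even for tabular problems, and hoped that the mechanism could carry the guarantees of R-MAX [3] to high-dimensional tasks.

There is reason for doubt. Provable methods for large state spaces usually track uncertainty in every direction of a feature space, or search over many policies. SGCRL has one vector. We therefore ask: *Can a fixed goal vector direct the exploration of a state space too large to enumerate, and what do low rank and normalization contribute?*

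We answer this question for the variant of SGCRL defined in Section 3, in MDPs whose transition matrix has rank at most $d$. We first show that **normalization can place the unseen goal at the center of the learned representations**, where low rank forces it to inherit a share of the value of every state (Theorem 1). With an exact critic, **commanding the center covers all sets of states at once, with the optimal factor $d$** (Theorem 2). Our main result removes the exact critic. Given a realizable critic class and a routine that minimizes a contrastive loss over it, **the agent learns to reach any goal set near-optimally, with a polynomial sample complexity independent of the number of states** (Theorem 3). Exactly solved ablations show that the factor $d$ cannot be improved, and that exploration can fail if either the normalization or the rank constraint is changed.

## 2 Related Work

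Contrastive RL [4] learns goal-conditioned values by classifying future states. Its exploration has been studied mainly through experiments [1, 2], including work on network depth [5] and hyperspherical representations [6]. Other methods add an explicit novelty signal to temporal representations or goal selection [7, 8]. Low-rank models of the successor ratio, which we use as the critic, appear in forward-backward methods [9, 10]. We know of no published guarantee for single-goal exploration that is independent of the number of states.

Low-rank MDPs with unknown features are known to be learnable by purpose-built algorithms [11–14], some of which learn features contrastively and then add a bonus [13]. Closest to our work are methods that build policy covers from contrastive state abstractions [15], barycentric spanners [16, 17] or density-ratio rewards [18]. These methods search over policies or repeatedly solve policy optimization problems. Our agent takes one actor step per critic fit, toward one vector. The best purpose-built algorithms have much smaller sample bounds than ours. Our contribution is that the single-goal mechanism suffices.

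We borrow several tools. The actor update is the reward-weighted update of Dayan and Hinton [19], combined with fixed share [20] and analyzed state by state as in [21]. Rolling in with past policies follows PC-PG [22]. John's theorem [23] has been used to explore in linear bandits [24]. Balanced layers and the effect of weight decay on deep linear maps are studied in [25, 26].

## 3 Preliminaries

**Problem setup.** The MDP has a finite state space $\mathcal S$ of any size, $A\ge2$ actions, an initial distribution $p_0$, transitions $P$ and a discount $\gamma\in(0,1)$. We discard unreachable states and write $\mathcal Y$ for the states reachable in one or more steps. We abbreviate $x=(s,a)$ and write $y$ for a future state. The goal is a set $G\subseteq\mathcal S$, which the agent can recognize when it gets there.

**Assumption 1 (Low rank).** There are unknown maps $\phi^*$ and $\mu^*$ into $\mathbb R^d$ with $P(y\mid x)=\phi^*(x)^\top\mu^*(y)$.

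No norm, sign or reachability conditions are imposed. Every tabular MDP satisfies the assumption with $d=|\mathcal S|$.

**Goal-conditioned RL.** The future-state distribution of a policy $\pi$ is
$$p^\pi(y\mid x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr{}^\pi(s_t=y\mid x_0=x).$$
We write $p^\pi(y)$ for the same quantity when the episode starts from $p_0$. For a set $B$, let $p^*(B)=\max_\pi p^\pi(B)$. The objective is to attain $p^*(G)$.

**Single-goal contrastive RL.** As in the objective of [2], anchors $x$ come from a buffer distribution $D$, and positive futures come from the current policy. Negatives come from the marginal $p(y)=\sum_xD(x)p^\pi(y\mid x)$. The critic estimates the ratio $p^\pi(y\mid x)/p(y)$ by
$$h(x,y)=\phi(x)^\top\psi(y),\qquad \psi(y)=(1,u(y)),\quad u(y)\in\mathbb R^{d-1}. \tag{1}$$
Under Assumption 1, the true ratio has this form (Lemma 1). The first coordinate of $\psi$ is shared by all states. An unseen goal has the shared component and nothing else, so its embedding is the **pole** $e_1=(1,0,\dots,0)$. This mirrors the initialization in [2], where each state is a multiple of the goal embedding plus noise.

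The actor update is
$$\pi'(a\mid s)\propto\pi(a\mid s)\,\phi(s,a)^\top\psi(g). \tag{2}$$
It maximizes the expected log-ratio at the goal minus $\mathrm{KL}(\pi'\|\pi)$. This is the SGCRL actor objective with its entropy term replaced by a proximal term.

**Differences from the implemented algorithm.** Our inner product models the ratio rather than its logarithm, and we fit it with a binary contrastive loss. We constrain $u(y)$ to a ball rather than $\psi(y)$ to a sphere. The actor uses (2) rather than a softmax of the current critic. Buffer states are regenerated by running stored policies. Appendix A gives the full algorithm.

## 4 Normalization turns one goal into a guide to every state

Section 4.1 shows that fitting the critic leaves the value of an unseen goal undetermined. Section 4.2 shows how normalization determines it. Section 4.3 derives the guarantees. Proofs are in Appendix B.

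### 4.1 The critic alone does not determine the implicit reward

Suppose that the critic is exact and that $\Sigma=\mathbb E_{y\sim p}[\psi(y)\psi(y)^\top]$ is invertible. Then $\mathbb E_{y\sim p^\pi(\cdot\mid x)}\psi(y)=\Sigma\phi(x)$, so
$$\phi(x)^\top\psi(g)=\mathbb E_{y\sim p^\pi(\cdot\mid x)}\big[\psi(y)^\top\Sigma^{-1}\psi(g)\big].$$
This recovers the implicit reward of [2], with similarity measured in the metric $\Sigma^{-1}$.

However, any invertible affine change of $u$ can be undone by a linear change of $\phi$. Such a change leaves $h$ and the contrastive loss intact, but it moves the states relative to the pole. We call a choice of these coordinates a *normalization*. Whether the agent explores depends on this choice.

### 4.2 Normalization places the goal at the center of the representations

**Definition 1.** For $\kappa\ge1$, the pole is *$\kappa$-central* for states $y_1,\dots,y_m$ if there is a probability vector $\nu$ such that, for every $x$,
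$$\phi(x)^\top e_1=\sum_j\nu_j\,h(x,y_j)\qquad\text{and}\qquad \max_jh(x,y_j)\le\kappa\,\big(1+\phi(x)^\top e_1\big).$$

Thus an action that is very good for reaching any one of these states must also look good for reaching the goal.

The *maximum-volume normalization* spreads the points $u(y_j)$ as widely as possible inside the unit ball. Formally, it maps the smallest-volume ellipsoid containing them, within their affine hull, onto a unit ball centered at the origin. Finding this ellipsoid is a convex problem [27].

**Theorem 1.** Let $h\ge0$ be a critic of the form (1), and fix $y_1,\dots,y_m$.

**(a)** After maximum-volume normalization, $e_1$ is a convex combination of the $\psi(y_j)$. Every linear function $\ell$ that is nonnegative on these embeddings satisfies
$$\max_j\ell(\psi(y_j))\le d\,\ell(e_1).$$
In particular, the pole is $d$-central.

**(b)** Suppose instead that the encoders end in linear heads,
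$$u(y)=U\zeta(y)+c,\qquad \phi(x)=\big(w^\top f(x),\,Wf(x)\big),\qquad W=W_L\cdots W_1,$$
where $\zeta$ and $f$ are arbitrary features with $\|f(x)\|\le R$. Suppose that $(U,c,w,W_1,\dots,W_L)$ locally minimizes $\sum_i\|W_i\|_F^2$ among parameters that represent $h$ and satisfy $\|u(y_j)\|\le1$ for all $j$. Then the pole is $\kappa$-central, with
$$\kappa=1+R^{2/L}\|W_L\|_F^2\;\le\;1+(d-1)\big(R\|W\|_{\rm op}\big)^{2/L}.$$

Part (a) is a consequence of John's theorem. Part (b) shows that centrality can also arise from ordinary regularization. Its hypothesis holds at every norm-constrained local minimum of any critic loss plus weight decay on the $W_i$. Once $L\ge2\log(R\|W\|_{\rm op})$, it gives $\kappa\le ed$. This suggests one reason, which we have not tested, for the benefits of depth reported in [5].

### 4.3 A central goal explores and then exploits

#### 4.3.1 Exploration before goal discovery

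We first isolate the mechanism with an exact critic and the imaginary goal $e_1$.

**Theorem 2.** Let Assumption 1 hold, and let $\pi_1$ be uniform. In round $k$:

1. Factor $h_k(x,y)=p^{\pi_k}(y\mid x)/p^{\pi_k}(y)$ as in (1).
2. Apply maximum-volume normalization to the states in $\mathcal Y$.
3. Update the policy by (2) with $\psi(g)=e_1$.

Then for every $K\ge1$ and every $B\subseteq\mathcal S$,
$$\frac1K\sum_{k=1}^Kp^{\pi_k}(B)\;\ge\;\frac{e^{-2\eta}}{d}\;p^*(B)^{1+\eta},\qquad \eta=\frac{\log A}{(1-\gamma)K}.$$

The agent therefore obtains $e^{-\varepsilon}p^*(B)/d$ as soon as
$$K\ge\frac{\big(2+\log(1/p^*(B))\big)\log A}{(1-\gamma)\varepsilon}.$$
A target with exponentially small probability costs only linearly many updates, and neither $d$ nor $|\mathcal S|$ enters this count.

The implicit reward changes in every round, so the proof cannot follow a fixed objective. Instead, centrality makes every round's reward dominate the probability of entering $B$, divided by $d\,p^{\pi_k}(B)$. The multiplicative update then makes the *geometric mean* of the value functions an approximate supersolution of the Bellman optimality equation. Since each policy's own value is exactly one, $p^{\pi_k}(B)$ cannot remain small.

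#### 4.3.2 Exploitation after goal discovery, with a learned critic

We now learn the representations from samples.

**Assumption 2 (Realizability).** The agent has a class $\mathcal H$ of nonnegative critics of the form (1), with pseudo-dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$. For every stationary $\pi$ and every anchor distribution $D$, some member of $\mathcal H$ equals $p^\pi(y\mid x)/p(y)$ whenever $p(y)>0$.

For example, suppose that $\phi^*$ and $\mu^*$ lie in known finite classes $\Phi$ and $\Psi$. Then the assumption holds with $d_{\mathcal H}=O(d^2+\log(|\Phi||\Psi|))$ (Appendix B.4).

In each round, Algorithm 1 fits a critic, normalizes it on $m$ fresh futures $y_1,\dots,y_m$, and commands
$$z=\tau e_1+\frac1m\sum_{j:\,y_j\in G}\psi(y_j),$$
where $\tau>0$ is small. Until the goal is found, this is a fixed multiple of the pole. Afterwards, successful states pull it toward their own embeddings. No separate exploitation phase is scheduled.

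**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with the parameters in Appendix A and any normalization that makes the pole $\kappa$-central in every round. Maximum-volume normalization does so with $\kappa=d$.

The algorithm makes $K=\tilde O\big((1-\gamma)^{-2}\varepsilon^{-1}\big)$ critic fits and actor updates. Its expected number of environment steps is
$$\mathrm{poly}\Big(\kappa,\;d,\;d_{\mathcal H},\;A,\;\tfrac1{1-\gamma},\;\tfrac1\varepsilon,\;\tfrac1\delta\Big).$$
With probability at least $1-\delta$, both of the following hold.

**(a)** The policies of the last $T$ rounds, with $T$ as in Appendix A, satisfy
$$\frac1T\sum_{k=K-T+1}^Kp^{\pi_k}(G)\ge p^*(G)-\varepsilon.$$

**(b)** If $G$ is empty or unreachable, the average distribution $\tilde p$ of collected futures satisfies, for all $B\subseteq\mathcal S$,
$$\tilde p(B)\ge\frac{p^*(B)-\varepsilon}{20\kappa N},\qquad\text{where } N\le1+\frac{\log(8/\varepsilon)}{1-\gamma}.$$

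Part (b) parallels the observation in [2] that an agent with an imaginary goal eventually covers its environment. The guarantee holds even though the agent may see only a tiny fraction of the individual states.

## 5 Ablations

We report no experiments. The following examples are solved exactly, in the setting of Theorem 2.

**RQ1. Can any method improve the factor $d$?** Let the start state have $d$ actions, leading to $d$ distinct absorbing states. The rank is $d$, and each absorbing state has $p^*=1$. Every mixture of policies gives one of them probability at most $1/d$. So the factor is optimal.

**RQ2. Does the choice of normalization matter?** Suppose that we center the embeddings at their data mean, so that $\mathbb E_{y\sim p}u(y)=0$. Then
$$\phi(x)^\top e_1=\mathbb E_{y\sim p}h(x,y)=1\quad\text{for all }x,$$
and the policy stays uniform forever.

Consider a lock with states $0,\dots,d-1$ that starts at $0$. At each state before the last, one action advances and the others enter an absorbing sink. The last state is absorbing. The rank is at most $d$, and the uniform policy reaches the last state with $A^{-(d-1)}$ times the optimal probability. The same critics and the same goal vector thus give either the factor $d$ or an exponential factor, depending only on normalization.

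**RQ3. Does low rank matter?** Give the start state two actions. The first leads to an absorbing state $y^\circ$. The second leads to a noisy TV with $J$ screens, which then follow one another uniformly at random. If the pole puts weight $\nu(y^\circ)$ on $y^\circ$, one update sets the probability of the first action to exactly $\nu(y^\circ)$.

This MDP has rank two for every $J$. In a two-dimensional factorization, all screens share one embedding, so $\nu(y^\circ)=1/2$. If each state has its own coordinate, as in a table, the embeddings form a simplex whose center is its barycenter. Then $\nu(y^\circ)=1/(J+1)$, and the agent almost always watches the TV.

## 6 Conclusion

A single goal can direct exploration in every low-rank MDP. Normalization makes the unseen goal a center of the learned representations, and low rank makes that center sensitive to every state. A multiplicative actor converts this sensitivity into coverage and then into near-optimal goal reaching.

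**Limitations.** Our results concern the variant in Section 3. They do not cover a log-linear InfoNCE critic with a softmax actor. We assume exact low rank, realizability and a routine that minimizes the contrastive loss. Theorem 1(b) describes local minima and does not show that gradient descent finds them. The exponents in Theorem 3 are very large, and its guarantee is for a mixture of policies rather than the last one.

## References

[1] G. Liu, M. Tang, B. Eysenbach. A single goal is all you need. ICLR, 2025.

[2] M. Bastankhah, G. Liu, D. Arumugam, T. L. Griffiths, B. Eysenbach. Demystifying the mechanisms behind emergent exploration in goal-conditioned RL. arXiv:2510.14129.

[3] R. Brafman, M. Tennenholtz. R-MAX: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.

[4] B. Eysenbach, T. Zhang, S. Levine, R. Salakhutdinov. Contrastive learning as goal-conditioned reinforcement learning. NeurIPS, 2022.

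[5] K. Wang et al. 1000 layer networks for self-supervised RL. NeurIPS, 2025.

[6] J. Park et al. Hyperspherical contrastive representations unlock planning and exploration. arXiv:2610.20409.

[7] F. Mohamed, C. Ji, B. Eysenbach, G. Berseth. Temporal representations for exploration. arXiv:2603.02008.

[8] W. Yang et al. SUN: Reaching for novelty in reinforcement learning. arXiv:2609.08642.

[9] A. Touati, Y. Ollivier. Learning one representation to optimize all rewards. NeurIPS, 2021.

[10] C. Zheng, R. K. Jayanth, B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

[11] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[12] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.

[13] T. Zhang et al. Making linear MDPs practical via contrastive representation learning. ICML, 2022.

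[14] Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

[15] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.

[16] A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML, 2023.

[17] Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.

[18] P. Amortila, D. Foster, A. Krishnamurthy. Scalable online exploration via coverability. ICML, 2024.

[19] P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.

[20] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[21] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.

[22] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.

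[23] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.

[24] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[25] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks. ICML, 2018.

[26] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks. NeurIPS, 2021.

[27] L. Khachiyan. Rounding of polytopes in the real number model of computation. Mathematics of Operations Research, 1996.

[28] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: The single-goal algorithm

**Algorithm 1.** Let $\pi_1$ be uniform. For $k=1,\dots,K$:

1. **Buffer.** Let $\rho_1=p_0$, and for $k>1$ let $\rho_k=\frac12p_0+\frac1{2(k-1)}\sum_{j<k}p_j$. Define
$$D_k(s,a)=\rho_k(s)\pi_k(a\mid s),\qquad p_k(y)=\sum_xD_k(x)p^{\pi_k}(y\mid x).$$

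2. **Critic.** Draw $n$ independent examples, each with a fair binary label and an anchor $x\sim D_k$. For label 1, draw $y\sim p^{\pi_k}(\cdot\mid x)$. For label 0, draw $y\sim p_k$ independently. Choose $\hat h_k\in\mathcal H$ to minimize, within $1/n$, the mean of $(\sigma(h(x,y))-\text{label})^2$, where $\sigma(h)=h/(1+h)$.

3. **Normalization.** Draw fresh $y_1,\dots,y_m\sim p_k$. Keeping the function $\hat h_k=\phi_k^\top\psi_k$ fixed, normalize it so that the pole is $\kappa$-central for these states.

4. **Goal.** Set $z_k=\tau e_1+\frac1m\sum_{j:y_j\in G}\psi_k(y_j)$ and $q_k(x)=\tau+\phi_k(x)^\top z_k$.

5. **Actor.** With $v_k(s)=\sum_a\pi_k(a\mid s)q_k(s,a)$, set
$$\pi_{k+1}(a\mid s)=(1-\beta)\,\pi_k(a\mid s)\frac{q_k(s,a)}{v_k(s)}+\frac\beta A.$$

In Theorem 3(b), $\tilde p=\frac1K\sum_kp_k$.

**Sampling.** Only resets to $p_0$ are needed. To sample from $\rho_k$, reset with probability $1/2$. Otherwise pick $j<k$ uniformly, sample recursively from $\rho_j$, and run $\pi_j$ for a geometric number of steps. By induction, this uses at most one geometric segment in expectation, and drawing a future adds one more. The expected total number of steps is therefore at most $2K(2n+m)/(1-\gamma)$.

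**Parameters.** Let $\tau=\varepsilon/8$, and let $N$ be the least integer with $\gamma^N\le\tau$. Set
$$\beta=\frac\tau N,\qquad T=\Big\lceil\frac{\log(A/\beta)}\beta\Big\rceil,\qquad K=NT,\qquad \Delta=\frac{\beta\tau}6,$$
$$C=\frac{9\kappa}{\tau^2(1-\gamma)},\qquad \omega=\frac{\delta\beta\tau}{6AKN^2C},\qquad m=\Big\lceil\frac d{\omega^2(1-\gamma)^2}+\frac d{\omega\Delta^2}\Big\rceil,$$
$$\xi=\frac\omega m,\qquad n=\lceil c_0\,d_{\mathcal H}\,\xi^{-14}\rceil,$$
where $c_0$ is the universal constant of Lemma 4. Note that $\xi\le\Delta$. These choices give the round and sample counts in Theorem 3.

## Appendix B: Theoretical results

### B.1 Structure of the critic

Fix a stationary policy $\pi$. Let $F$ be the matrix with entries $p^\pi(y\mid x)$, and let $\Pi$ map each state to its distribution over state-action pairs under $\pi$. The Bellman equation is
$$F=(1-\gamma)P+\gamma P\Pi F. \tag{3}$$

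**Lemma 1.** Let Assumption 1 hold. Let $p=\sum_xD(x)p^\pi(\cdot\mid x)$, and let $h(x,y)=p^\pi(y\mid x)/p(y)$ wherever $p(y)>0$.

- **(a)** We have $p^\pi(y\mid x)=\phi^*(x)^\top M\mu^*(y)$ for some matrix $M$. Every row of $P$ is a linear combination of rows of $F$.
- **(b)** The function $h$ has the form (1).
- **(c)** For independent $x\sim D$ and $y\sim p$, we have $\mathbb Eh=1$ and $\mathbb Eh^2\le d$.

*Proof.* (a) Equation (3) gives $F=(1-\gamma)(I-\gamma P\Pi)^{-1}P$. So $F$ and $P$ have the same row space. Equation (3) also puts the columns of $F$ in the column space of $P$. Together these facts give the factorization.

(b) By (a), $p(y)=w^\top\mu^*(y)$ for some $w$. Put $\psi(y)=\mu^*(y)/p(y)$, so that $w^\top\psi(y)=1$. Choose coordinates whose first coordinate is the functional $w^\top$.

(c) The mean is immediate. The matrix $\sqrt{D(x)}\,h(x,y)\sqrt{p(y)}$ has rank at most $d$. Its operator norm is at most one, by Cauchy–Schwarz under the joint law $D(x)p^\pi(y\mid x)$, whose marginals are $D$ and $p$. Its squared Frobenius norm, which equals $\mathbb Eh^2$, is therefore at most $d$. ∎

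### B.2 Proof of Theorem 1

Write $u_j=u(y_j)$.

**Lemma 2.** Suppose that $\|u_j\|\le1$, that $\sum_j\nu_ju_j=0$ for a probability vector $\nu$, and that $\sum_j\nu_ju_ju_j^\top=\Lambda$. If $\alpha+b^\top u_j\ge0$ for all $j$, then
$$b^\top\Lambda b\le\alpha\|b\|,\qquad \max_j(\alpha+b^\top u_j)\le\alpha+\|b\|.$$

*Proof.* The second bound is immediate. For the first,
$$0\le\sum_j\nu_j(\alpha+b^\top u_j)(\|b\|-b^\top u_j)=\alpha\|b\|-b^\top\Lambda b.\qquad∎$$

**Part (a).** Let $r\le d-1$ be the affine dimension of the points. The case $r=0$ is trivial. Otherwise, work in the $r$-dimensional subspace that contains the normalized points.

John's theorem [23] states that if the unit ball of $\mathbb R^r$ is the smallest-volume ellipsoid containing the $u_j$, then some probability vector $\nu$ satisfies $\sum_j\nu_ju_j=0$ and $\sum_j\nu_ju_ju_j^\top=I/r$. Thus $e_1=\sum_j\nu_j\psi(y_j)$.

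Write $\ell(1,u)=\alpha+b^\top u$ on this subspace, so that $\alpha=\ell(e_1)\ge0$. Lemma 2 gives $\|b\|\le r\alpha$. Hence $\max_j\ell(\psi(y_j))\le(r+1)\alpha\le d\alpha$.

**Part (b).** If $W_L=0$, the critic does not depend on $y$ and the claim is trivial. Assume $W_L\ne0$.

*The layers are balanced.* For symmetric $S$ and small $\lambda$, replace $W_i$ by $(I+\lambda S)W_i$ and $W_{i+1}$ by $W_{i+1}(I+\lambda S)^{-1}$. This preserves the critic and the constraints, so the derivative of the penalty at $\lambda=0$ vanishes. Hence $W_iW_i^\top=W_{i+1}^\top W_{i+1}$ for every $i<L$, which gives
$$WW^\top=(W_LW_L^\top)^L.$$
In particular, $\|W_L\|_F^2=\operatorname{tr}\big[(WW^\top)^{1/L}\big]\le(d-1)\|W\|_{\rm op}^{2/L}$.

*The weights $\nu$ exist.* Let $\Lambda=W_LW_L^\top/\|W_L\|_F^2$. We claim that $(0,\Lambda)$ lies in the convex hull of the pairs $(u_j,u_ju_j^\top)$ with $\|u_j\|=1$.

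Suppose not. Separation gives a vector $v$ and a symmetric matrix $S$ such that
$$v^\top u_j+u_j^\top Su_j<0<\operatorname{tr}(S\Lambda)\qquad\text{whenever }\|u_j\|=1.$$
Here we moved the separating threshold to zero by adding a multiple of $I$ to $S$, using $\|u_j\|^2=\operatorname{tr}\Lambda=1$. If no $u_j$ has norm one, take $v=0$ and $S=I$.

For small $\lambda>0$, make the replacements
$$u\mapsto(I+\lambda S)u+\lambda v,\qquad W_L\mapsto(I+\lambda S)^{-1}W_L,\qquad w\mapsto w-\lambda W^\top(I+\lambda S)^{-1}v.$$
The critic is unchanged. Points of norm one move strictly inside the ball, and the other points stay inside. The penalty has derivative $-2\operatorname{tr}(SW_LW_L^\top)<0$. This contradicts local minimality and proves the claim.

*The pole is central.* Fix $x$, and put $\alpha=w^\top f(x)$ and $b=Wf(x)$. Then $\alpha=\phi(x)^\top e_1=\sum_j\nu_jh(x,y_j)\ge0$.

Let $\sigma_i$ be the singular values of $W$, and let $f_i$ be the coordinates of $f(x)$ along the right singular vectors. By Hölder's inequality and $\sum_if_i^2\le R^2$,
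$$b^\top(WW^\top)^{1/L}b=\sum_i\sigma_i^{2+2/L}f_i^2\;\ge\;R^{-2/L}\Big(\sum_i\sigma_i^2f_i^2\Big)^{1+1/L}=R^{-2/L}\|b\|^{2+2/L}.$$
Lemma 2 now gives $\|b\|^{2+2/L}\le(\kappa-1)\alpha\|b\|$. So either $\|b\|<1$ or $\|b\|\le(\kappa-1)\alpha$. In both cases,
$$\max_jh(x,y_j)\le\alpha+\|b\|\le\kappa(1+\alpha).\qquad∎$$

### B.3 Proof of Theorem 2

The next lemma is also used for Theorem 3. A bar denotes the pointwise geometric mean over a given finite set of rounds.

**Lemma 3 (Geometric means).** In each round $k$, let $Q_k,V_k,r_k\ge0$ satisfy
$$Q_k(x)=(1-\gamma)r_k(x)+\gamma\sum_{s'}P(s'\mid x)V_k(s').$$
Let $\Gamma$ be the geometric mean over rounds of $\mathbb E_{s\sim p_0}V_k(s)$. Suppose that $\bar V(s)\ge\theta\bar Q(s,a)$ for all $s$ in a set $\mathcal C$ and all $a$, where $\theta>0$. Let $\chi_t$ be the indicator that $s_0,\dots,s_t\in\mathcal C$. Then for every policy $\pi$ and every $i\ge1$,
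$$\Gamma\ge\theta^i\gamma^{i-1}\,\mathbb E^\pi\big[\chi_{i-1}\bar Q(x_{i-1})\big], \tag{4}$$
$$\Gamma\ge(1-\gamma)\sum_{t=0}^{i-1}\theta^{t+1}\gamma^t\,\mathbb E^\pi\big[\chi_t\bar r(x_t)\big]. \tag{5}$$

*Proof.* The geometric mean is homogeneous and superadditive on nonnegative vectors. Therefore $\Gamma\ge\mathbb E_{s\sim p_0}\bar V(s)$, and
$$\bar Q(x)\ge(1-\gamma)\bar r(x)+\gamma\sum_{s'}P(s'\mid x)\bar V(s').$$
Put $X_t=\theta^{t+1}\gamma^t\mathbb E^\pi[\chi_t\bar Q(x_t)]\ge0$. The hypothesis gives $\Gamma\ge X_0$. It also gives $\chi_t\bar V(s_{t+1})\ge\theta\chi_{t+1}\bar Q(x_{t+1})$, so
$$X_t\ge(1-\gamma)\theta^{t+1}\gamma^t\mathbb E^\pi[\chi_t\bar r(x_t)]+X_{t+1}.$$
Iterating proves both bounds. ∎

**The implicit reward.** Suppose that $\pi_k$ has full support, so that $p^{\pi_k}>0$ on $\mathcal Y$. Theorem 1(a) gives $e_1=\sum_y\nu_k(y)\psi_k(y)$. Define
$$Q_k(x)=\phi_k(x)^\top e_1=\sum_y\nu_k(y)\frac{p^{\pi_k}(y\mid x)}{p^{\pi_k}(y)},\qquad r_k(x)=\sum_y\nu_k(y)\frac{P(y\mid x)}{p^{\pi_k}(y)},$$
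and $V_k(s)=\sum_a\pi_k(a\mid s)Q_k(s,a)$. By (3), these satisfy the recursion in Lemma 3. Moreover, $\mathbb E_{p_0}V_k=\sum_y\nu_k(y)=1$.

By Lemma 1(a), the nonnegative function $y\mapsto P(y\mid x)/p^{\pi_k}(y)$ is a linear combination of rows of $h_k$. It is therefore linear in $\psi_k(y)$. For any $B$ that meets $\mathcal Y$, Theorem 1(a) gives
$$r_k(x)\ge\frac1d\max_{y\in\mathcal Y}\frac{P(y\mid x)}{p^{\pi_k}(y)}\ge\frac{P(B\mid x)}{d\,p^{\pi_k}(B)}. \tag{6}$$
Taking $B=\mathcal Y$ shows that $Q_k>0$. So every policy has full support, by induction. For sets $B$ that miss $\mathcal Y$, the theorem is trivial.

**The actor.** Multiplying the updates gives
$$1\ge\pi_{K+1}(a\mid s)=\frac1A\prod_{k=1}^K\frac{Q_k(s,a)}{V_k(s)}.$$
Lemma 3 thus applies with $\mathcal C=\mathcal S$, $\Gamma=1$ and $\theta=A^{-1/K}=e^{-\eta(1-\gamma)}$. Let $\pi$ attain $p^*(B)$, and let $\bar p(B)$ be the geometric mean of the $p^{\pi_k}(B)$. Substituting (6) into (5) and letting $i\to\infty$ gives
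$$d\,\bar p(B)\ge\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\theta^t\Pr{}^\pi(s_t\in B). \tag{7}$$

**Removing the extra discount.** Let $Z$ be uniform on $(0,1]$, and define $t(Z)$ by $\gamma^{t}<Z\le\gamma^{t-1}$. Then $t(Z)=t$ with probability $(1-\gamma)\gamma^{t-1}$. Since $\theta\ge e^{-\eta}$ and $\theta\ge\gamma^\eta$, we have $\theta^{t(Z)}\ge e^{-\eta}Z^\eta$.

The function $Z\mapsto\Pr^\pi(s_{t(Z)}\in B)$ takes values in $[0,1]$ and has mean $p^*(B)$. Among such functions, the integral against $Z^\eta$ is smallest for the indicator of $(0,p^*(B)]$. The right side of (7) is therefore at least
$$e^{-\eta}\,\frac{p^*(B)^{1+\eta}}{1+\eta}\ge e^{-2\eta}p^*(B)^{1+\eta}.$$
The arithmetic mean dominates the geometric mean, which completes the proof. ∎

### B.4 Learning the critic

Let $h_k(x,y)=p^{\pi_k}(y\mid x)/p_k(y)$.

**Lemma 4.** There is a universal constant $c_0$ with the following property. If $\xi\le1$ and $n\ge c_0d_{\mathcal H}\xi^{-14}$, then, conditionally on earlier rounds,
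$$\Pr\big(|\hat h_k(x,y)-h_k(x,y)|>\xi\big)\le\xi.$$
The probability is over the training set and independent $x\sim D_k$, $y\sim p_k$.

*Proof.* The conditional mean of the label is $\sigma(h_k)$, which is realizable by Assumption 2. Since $\sigma$ is increasing, the $[0,1]$-valued class $\sigma\circ\mathcal H$ has pseudo-dimension at most $d_{\mathcal H}$.

For a $[0,1]$-valued class of pseudo-dimension $d_{\mathcal H}$, the expected uniform deviation of the empirical square loss is $O(\sqrt{d_{\mathcal H}/n})$. This is the standard entropy bound for VC-subgraph classes [28, Sections 2.6 and 2.14].

The excess square loss equals the squared $L^2$ error under the training distribution, and that distribution is at least half of $D_k\otimes p_k$. Hence, for a universal constant $c'$,
$$\mathbb E\big(\sigma(\hat h_k)-\sigma(h_k)\big)^2\le c'\sqrt{d_{\mathcal H}/n}\qquad\text{under }D_k\otimes p_k.$$
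By Lemma 1(c), $\Pr(h_k>2/\xi)\le\xi/2$. If $h_k\le2/\xi$ and $|\hat h_k-h_k|>\xi$, then
$$|\sigma(\hat h_k)-\sigma(h_k)|\ge\frac{\xi}{(1+h_k+\xi)^2}\ge\frac{\xi^3}{16}.$$
Markov's inequality bounds the required probability by $\xi/2+256c'\xi^{-6}\sqrt{d_{\mathcal H}/n}$. This is at most $\xi$ for large enough $c_0$. ∎

The rest of the analysis uses the critic's training procedure only through this lemma.

**Finite feature classes.** Take $\phi\in\Phi$, $\mu\in\Psi$, a matrix $M$, and vectors $w,\mu^\circ$ with $w^\top\mu^\circ=1$. Put $\psi(y)=\mu(y)/w^\top\mu(y)$ when the denominator is positive, and $\psi(y)=\mu^\circ$ otherwise. Let $\mathcal H$ consist of the nonnegative functions $\phi(x)^\top M\psi(y)$.

Each such function has the form (1) after a change of basis. The class is realizable by Lemma 1, taking $\mu^\circ$ to be the embedding of any state in the support of $p$.

For fixed $\phi$ and $\mu$, the condition $h(x,y)>t$ is a fixed Boolean combination of three linear threshold conditions on $(M,w,M\mu^\circ)$. Sauer's lemma and a union over $\Phi\times\Psi$ give $d_{\mathcal H}=O(d^2+\log(|\Phi||\Psi|))$.

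### B.5 Proof of Theorem 3

The critic is accurate only where the buffer has mass, so we establish coverage one time step at a time. Divide the rounds into $N$ consecutive *stages* of $T$ rounds each. Let $\tilde p_i$ be the arithmetic mean of the $p_k$ in stage $i$, and put $\tilde p_0=p_0$. Stages appear only in the analysis.

**Step 1: An ideal value function.** In round $k$, let $\nu$ be the weights from Definition 1. Define
$$Q_k(x)=\tau+p^{\pi_k}(G\mid x)+\tau\sum_j\nu_jh_k(x,y_j),\qquad V_k(s)=\sum_a\pi_k(a\mid s)Q_k(s,a).$$
By (3), these satisfy the recursion in Lemma 3 with
$$r_k(x)=\tau+P(G\mid x)+\tau\sum_j\nu_j\frac{P(y_j\mid x)}{p_k(y_j)}\;\ge\;P(G\mid x).$$
Since $\rho_k\ge p_0/2$, we have $p_k\ge p^{\pi_k}/2$. Therefore
$$\mathbb E_{p_0}V_k\le p^{\pi_k}(G)+3\tau. \tag{8}$$

**Step 2: Errors are rare on the buffer.** Call $x$ *good* in round $k$ if
$$\max_j|\hat h_k(x,y_j)-h_k(x,y_j)|\le\xi\quad\text{and}\quad\Big|\frac1m\sum_{j:y_j\in G}h_k(x,y_j)-p^{\pi_k}(G\mid x)\Big|\le\Delta.$$
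Condition on the earlier rounds. By Lemma 4, the first condition fails with expected $D_k$-mass at most $m\xi=\omega$. By Chebyshev's inequality and Lemma 1(c), the second fails with expected $D_k$-mass at most $d/(m\Delta^2)\le\omega$.

Let $M_k(x)=\max_jh_k(x,y_j)$. Call a transition $(x,y)$ *missed* if $p^{\pi_k}(y\mid x)>M_k(x)p_k(y)$. Introduce one more independent sample $y_0\sim p_k$. The expected mass of missed transitions under $D_k(x)p^{\pi_k}(y\mid x)$ is
$$\mathbb E\Big[h_k(x,y_0)\,\mathbf 1\{h_k(x,y_0)>M_k(x)\}\Big]\le\frac{\mathbb E\max_{0\le j\le m}h_k(x,y_j)}{m+1}\le\sqrt{\frac d{m+1}}.$$
The first inequality uses exchangeability, since at most one index is a strict maximum. The second bounds the maximum by the Euclidean norm and applies Lemma 1(c). Since $P(y\mid x)\le p^{\pi_k}(y\mid x)/(1-\gamma)$, the expected missed mass under $D_k(x)P(y\mid x)$ is at most $\omega$.

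Define
$$\mathrm{err}_k(s)=\sum_a\Big[\mathbf 1\{(s,a)\text{ is not good}\}+P\big(\{y:(s,a,y)\text{ is missed}\}\mid s,a\big)\Big].$$
Every policy satisfies $\pi_k\ge\beta/A$, so $\mathbb E\sum_s\rho_k(s)\,\mathrm{err}_k(s)\le3\omega A/\beta$. By Markov's inequality and the choice of $\omega$, with probability at least $1-\delta$,
$$\sum_{k=1}^K\sum_s\rho_k(s)\,\mathrm{err}_k(s)\le\frac\tau{2N^2C}. \tag{9}$$
Fix a run of the algorithm on which (9) holds. The rest of the proof is deterministic given this run.

**Step 3: Good anchors see every transition that is not missed.** Suppose that $x$ is good. Since $Q_k\ge\tau$,
$$|q_k(x)-Q_k(x)|\le\tau\xi+\xi+\Delta\le\frac{\beta\tau}2\le\frac\beta2Q_k(x). \tag{10}$$
Centrality and nonnegativity give
$$q_k(x)\ge\tau\big(1+\phi_k(x)^\top e_1\big)\ge\frac\tau\kappa\big(M_k(x)-\xi\big).$$
Also $q_k(x)\ge\tau\ge\tau\xi/\kappa$. Adding these two bounds gives $2q_k(x)\ge\tau M_k(x)/\kappa$, and (10) gives $Q_k(x)\ge q_k(x)/2$. So if $(x,y)$ is not missed,
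$$Q_k(x)\,p_k(y)\ge c_1P(y\mid x),\qquad c_1=\frac{\tau(1-\gamma)}{4\kappa}. \tag{11}$$

**Step 4: The actor within a stage.** Let bars denote geometric means over stage $i$. The stage begins with $\pi_k\ge\beta/A$. Each update multiplies $\pi_k(a\mid s)$ by at least $(1-\beta)q_k(s,a)/v_k(s)$, and probabilities never exceed one. Hence
$$\bar v(s)\ge(1-\beta)(\beta/A)^{1/T}\bar q(s,a)\ge(1-\beta)^2\bar q(s,a).$$
Let $\mathcal C_i$ be the set of states whose actions are all good in every round of stage $i$. For $s\in\mathcal C_i$, inequality (10) and $\frac{1-\beta/2}{1+\beta/2}\ge1-\beta$ give
$$\bar V(s)\ge\theta\,\bar Q(s,a),\qquad\theta=(1-\beta)^3.$$
Thus Lemma 3 applies in stage $i$ with $\mathcal C=\mathcal C_i$. Note that $\theta^N\ge1-3\tau\ge5/8$.

**Step 5: Stage $i$ covers time $i$.** Fix any comparison policy $\pi$. All probabilities below refer to its trajectory.

Call $(s,a,y)$ *blocked in stage $i$* if $s\notin\mathcal C_i$, or if the transition is missed in some round of that stage. Let $E_i$ be the event that, for each $i'\le i$, none of the first $i'$ transitions is blocked in stage $i'$. Let $E_0$ be the sure event. These events decrease with $i$, and $E_i$ depends only on the trajectory up to $s_i$.

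If $(x,y)$ is not blocked in stage $i$, taking geometric means in (11) gives
$$c_1P(y\mid x)\le\bar Q(x)\,\bar p(y)\le\bar Q(x)\,\tilde p_i(y),$$
where $\bar p$ is the geometric mean of the $p_k$ in that stage. Consequently,
$$\Pr(E_i,\,s_i=y)\le\frac{\tilde p_i(y)}{c_1}\,\mathbb E\big[\chi_{i-1}\bar Q(x_{i-1})\big].$$
By (8), $\Gamma\le p^*(G)+3\tau$. Applying (4), we obtain for $1\le i\le N$
$$\gamma^{i-1}\Pr(E_i,\,s_i=y)\le\frac{32\kappa}{5(1-\gamma)}\Big(3+\frac{p^*(G)}\tau\Big)\,\tilde p_i(y). \tag{12}$$
Since $\gamma^{i-1}>\tau$ and $\tau\le1/8$, this implies
$$\Pr(E_i,\,s_i=y)\le C\,\tilde p_i(y). \tag{13}$$
Inequality (13) also holds for $i=0$. Its constant does not grow with $i$, because each stage obtains its bound directly from (8).

**Step 6: Few trajectories are blocked.** Suppose that $E_{i-1}$ holds and $E_i$ fails. Then for some $t<i$, the transition $(s_t,a_t,s_{t+1})$ is blocked in stage $i$, and $E_t$ holds. Given the trajectory up to $s_t$, this transition is blocked with probability at most $\sum_{k\in\text{stage }i}\mathrm{err}_k(s_t)$.

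For $k$ in stage $i$ and $t<i$, the definition of the buffer gives $\tilde p_t\le2N\rho_k$. Combining this with (13) and (9),
$$\Pr(E_N^c)\le\sum_{i=1}^N\sum_{t<i}\sum_{k\in\text{stage }i}2NC\sum_s\rho_k(s)\,\mathrm{err}_k(s)\le\tau. \tag{14}$$
This holds for every comparison policy.

**Step 7: Conclusion.** For part (a), let $\pi$ attain $p^*(G)$. Apply (5) in the last stage with $i=N$, using $\bar r(x)\ge P(G\mid x)$. On $E_N$, we have $\chi_t=1$ for all $t<N$. By (8) and the inequality of arithmetic and geometric means,
$$\begin{aligned}
\frac1T\sum_{k=K-T+1}^Kp^{\pi_k}(G)+3\tau
&\ge\theta^N(1-\gamma)\sum_{t<N}\gamma^t\Pr(E_N,\,s_{t+1}\in G)\\
&\ge\theta^N\big(p^*(G)-\gamma^N-\Pr(E_N^c)\big)_+\\
&\ge p^*(G)-5\tau.
\end{aligned}$$
Since $8\tau=\varepsilon$, this proves (a).

For part (b), $p^*(G)=0$. For every policy $\pi$ and every set $B$, inequalities (12) and (14) give
$$\begin{aligned}
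p^\pi(B)&\le\gamma^N+\Pr(E_N^c)+(1-\gamma)\sum_{i=1}^N\gamma^{i-1}\Pr(E_i,\,s_i\in B)\\
&\le2\tau+20\kappa\sum_{i=1}^N\tilde p_i(B)\\
&=2\tau+20\kappa N\,\tilde p(B).
\end{aligned}$$
Maximizing over $\pi$ proves (b). ∎
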